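# Minimum-Space Crop Rotation Planning with Movable Boundaries: a Horizon-Independent Bound on the Number of Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how finely land must be divided to attain the linear relaxation bound of the minimum-space crop rotation planning problem. With parcels fixed over the horizon, their number may have to grow linearly with the number $T$ of periods, even for one crop. We consider instead plots that are homogeneous strips, whose inner boundaries may be moved freely between periods, with no minimum field size. We prove that the bound is then attained exactly with at most $F(k)$ fields per plot in every period, where $k$ is the number of states of the crop-sequence graph. The number $F(k)$ is at most doubly exponential in $k$ and does not depend on the horizon, the yields or the demands. This follows from an ordered path decomposition theorem for flows in layered graphs of bounded width. We also give a polynomial-time construction with $O(k^2\log T)$ fields per plot. Both results use knowledge of the whole horizon. For general flows with five states, no deterministic rule with bounded look-ahead keeps the number of fields bounded.

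*Keywords:* OR in agriculture, crop rotations, land fragmentation, flow decomposition, linear relaxation

## 1. Introduction

Where farmland is gained by clearing forest, the area needed to feed a community is a direct measure of its pressure on the environment. This motivates the Minimum-Space Crop Rotation Planning problem (MSCRP) of Alfandari, Plateau and Schepler [1], which builds on a case study in Madagascar [2]. Each plot follows a path in a crop-sequence graph, seasonal demands must be covered, and the area used is minimized. Both papers observe that smaller plots save land: in the experiments of [1], plots ten times smaller need about 35% less space. The limit of this process is the linear relaxation bound. The cost of managing many plots is mentioned in [1] but left outside the model.

Models with continuous areas are common in crop planning [3; 4; 5]. The usual way to put such a solution on the ground is to give each rotation its own parcel, and the number of parcels is then bounded through the number of demand constraints, which grows with the horizon. Minimum plot sizes are imposed in [6]. However, two adjacent parcels in the same state can be worked as one field, whatever their earlier histories. We therefore ask how many fields must exist *at the same time* if no land is to be wasted. Every period may force new subdivisions, and pieces that return to a common state only merge if they are neighbours, so one could expect fragmentation to accumulate. We show that it need not.

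The underlying question concerns flow decompositions. The closest work on these [7; 8] controls the total number of paths through width parameters of the graph. Here the paths may be numerous, but they must be ordered so that few neighbours differ in any one layer. For a prescribed family of paths, this is a problem of spanning paths with low crossing number [9]. Our problem has the additional freedom of choosing the family. A related trade-off between space and fragmentation is studied for online memory allocation in [10], where freed space is interchangeable and waste is allowed. We prescribe all transfers between states exactly.

The idea of replacing a recursion of logarithmic depth by one whose depth depends only on the width is inspired by factorization forests [11] and their use for graphs of bounded pathwidth [12]. These results concern finite semigroups and unweighted graphs, and our proof does not use them. To our knowledge, no horizon-independent bound was known for the present problem.

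Section 2 gives the model and the main theorem. Section 3 evaluates the cost of fixed boundaries. Section 4 reformulates the problem in terms of flows and proves the logarithmic bound. Section 5 proves the horizon-independent bound. Section 6 deals with limited look-ahead, and Section 7 concludes.

## 2. Notations and plans with movable boundaries

We use the following data from [1]:

- $t=1,\dots,T$: the periods;
- $p=1,\dots,P$: the plots, with areas $s_p$;
- $C$: the crops, including the fallow $f$;
- $d_{ct}$: the demand for crop $c\ne f$ in period $t$;
- $L$, $L'$: the largest recorded fallow length and the largest cultivation length.

A *state* is a triplet (crop, fallow length, cultivation length). There are $k=L+(|C|-1)LL'$ states. The *crop-sequence graph* of plot $p$ has one layer of states for each time $0,\dots,T$, layer $0$ being the initial state. Its arcs from layer $t-1$ to layer $t$ form the set $A_{pt}$ of allowed transitions. A *rotation* is a path from layer $0$ to layer $T$. One hectare following arc $e$ yields $w_{pec}$ tons of crop $c$.

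Let $x_{pe}$ be the area of plot $p$ that follows arc $e$. The linear relaxation of the master problem of [1] can be written as

$$
\begin{aligned}
z_{LP}=\min\ &\sum_{p}\sum_{e\in A_{p1}}x_{pe}\\
\text{s.t. }&\sum_p\sum_{e\in A_{pt}}w_{pec}\,x_{pe}\ge d_{ct}&&\forall c\ne f,\ \forall t,\\
&\sum_{e\in A_{p1}}x_{pe}\le s_p&&\forall p,\\
&x_p\ge0\text{ is conserved in layers }1,\dots,T-1&&\forall p.
\end{aligned}\tag{LP}
$$

We identify plot $p$ with the interval $[0,s_p)$, that is, a strip of land divided by parallel boundaries. A *plan* chooses a used part $[0,\sigma_p)$ of each plot, divides it into finitely many intervals called *parcels*, and assigns a rotation to each parcel so that all demands are covered. Its area is $\sum_p\sigma_p$, which is at least $z_{LP}$. A *field* of period $t$ is a maximal interval of $[0,\sigma_p)$ whose points have the same state in that period. Only the boundaries between fields need to exist during period $t$.

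**Theorem 1.** *There is a function $F(k)=2^{2^{O(k)}}$ such that, for every instance with $k$ states for which (LP) is feasible:*

*(i) some plan of area $z_{LP}$ has at most $F(k)$ fields per plot in every period;*

*(ii) for rational data, a plan of area $z_{LP}$ with at most $k^2(1+2\lceil\log_2T\rceil)$ fields per plot in every period can be computed in time polynomial in the size of (LP).*

## 3. The cost of fixed boundaries

If all boundaries are permanent, the units to be managed are the parcels. Their number admits no bound like that of Theorem 1.

**Proposition 1.** *For every even $T$, there is an instance with one plot, one crop besides the fallow, $L=L'=1$ and $z_{LP}=1$, in which every plan with $n$ parcels has area at least $1+1/n-2/T$. This instance has a plan of area $1$ with at most two fields per period.*

Proof: Let $T=2q$. The plot has area $2$ and is initially fallow, the yield is $1$, and no point may be cultivated twice in a row. Set $d_{2j-1}=1-j/q$ and $d_{2j}=j/q$. Cultivating $[j/q,1)$ in period $2j-1$ and $[0,j/q)$ in period $2j$ gives the plan with two fields. Since $d_T=1$, we have $z_{LP}=1$.

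Consider a plan of area $1+\varepsilon$. Let $B_t$ be the land cultivated in period $t$, with $B_0=\emptyset$ and $d_0=0$. Both $B_{2j-2}$ and $B_{2j}$ are disjoint from $B_{2j-1}$, so
$$|B_{2j}\setminus B_{2j-2}|\le1+\varepsilon-d_{2j-1}-d_{2j-2}=\varepsilon+1/q .$$
Each parcel of $B_T$ lies in one of these differences. As $|B_T|\ge1$, we obtain $n(\varepsilon+1/q)\ge1$. ∎

## 4. Flow formulation

### 4.1. Flows and strips

Consider disjoint layers $V_0,\dots,V_T$ of at most $k$ vertices each, with all arcs from each layer to the next. We call $k$ the *width*, and add unused vertices so that every layer has exactly $k$. A *path* is a sequence $(v_a,\dots,v_b)$ with $v_t\in V_t$ and $a\le b$. It *starts* at time $a$, *ends* at time $b$, and is *present* at times $a,\dots,b$. Our induction requires paths that do not span the horizon.

A *flow* $x$ is a nonnegative combination of the incidence vectors, on vertices and arcs, of paths. It determines the *start mass* $x(v)-\sum_u x(u,v)$ and the *end mass* $x(v)-\sum_u x(v,u)$ of each vertex $v$. By standard flow decomposition [13], every nonnegative vector with nonnegative start and end masses is a flow. A flow is determined by its arc loads and start masses. Its *value* $|x|$ is the total weight of its paths, and $x[a,b]$ is its restriction to layers $a,\dots,b$. We freely split a weighted path into lighter copies.

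A flow is *rooted* if all its paths start at the same time. It is *full* on $[a,b]$ if all its paths start at time $a$ and end at time $b$. If $x$ is a flow on $[a,b]$ rooted at time $a$, and $y\le x$ is full on $[a,b]$, then $x-y$ is again a flow rooted at time $a$.

A *strip* is a finite sequence of weighted paths whose start times and end times are both nondecreasing. We lay these paths side by side on an interval, with lengths equal to their weights. The paths present at time $t$ are consecutive. A *field* at time $t$ is a maximal run of them passing through the same vertex of $V_t$. An *$N$-strip* has at most $N$ fields at every time. We also use this term for the flow of such a strip. A flow is *$N$-simple* if it is a sum of at most $N$ $N$-strips.

**Theorem 2.** *There is a function $N(k)=2^{2^{O(k)}}$ such that every flow of width $k$ is $N(k)$-simple. In particular, every full flow of width $k$ is an $N(k)^2$-strip.*

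The second assertion follows from the first by placing the strips side by side. Applying it to each flow $x_p$ of an optimal solution of (LP) gives Theorem 1(i). Indeed, arc loads are preserved, so only allowed transitions are used, and production and area are unchanged.

### 4.2. A logarithmic bound

Proof of Theorem 1(ii): Fix a path decomposition $\Omega$ of an optimal flow $x_p$. Using at most $k^2$ intervals, assign states at times $0$ and $T$ to the land, with the same joint distribution as in $\Omega$.

Suppose that the states at times $a$ and $b$ have been assigned with the joint distribution $\gamma$ given by $\Omega$, and that $b-a\ge2$. Let $m=\lfloor(a+b)/2\rfloor$. Consider the nonnegative arrays on $V_a\times V_m\times V_b$ having the same three two-dimensional marginals as $\Omega$. A basic solution of this linear system has at most $|\operatorname{supp}\gamma|+2k^2$ nonzero entries. For each pair in $\operatorname{supp}\gamma$, divide the land carrying that pair from left to right according to this solution. This assigns the states at time $m$ with at most $2k^2$ new cut points in total. Continue on $[a,m]$ and $[m,b]$.

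At the end, consecutive times have the joint distribution given by $x_p$. Each boundary at time $m$ is an initial cut point or was created in one of the at most $\lceil\log_2T\rceil$ nested calls leading to $m$. The construction solves fewer than $T$ linear systems of polynomial size. ∎

### 4.3. Operations on strips

We use the following facts without further mention.

- Scaling an $N$-strip, lowering some of its weights, or reversing both time and order gives an $N$-strip.
- The sum of an $N$-simple flow and an $N'$-simple flow is $(N+N')$-simple.
- A sum of any number of $N$-simple flows on pairwise disjoint time intervals is $N$-simple, since their $j$-th strips can be listed in chronological order for each $j$.

**Lemma 1 (joining).** *Let $x$ and $x'$ be $N$-simple. For each vertex $v$, let $h(v)\ge0$ be at most the end mass of $x$ and at most the start mass of $x'$ at $v$. The flow obtained from $x+x'$ by joining, at each $v$, a weight $h(v)$ of paths of $x$ to paths of $x'$ is $3kN^2$-simple.*

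Proof: Let $A_i$ and $B_j$ be the strips of $x$ and $x'$. Write $h(v)=\sum_{i,j}h_{ij}(v)$ with nonnegative terms, row sums at most the end masses of the $A_i$ at $v$, and column sums at most the start masses of the $B_j$ at $v$. Number the vertices of each layer from $1$ to $k$.

For each triple $(i,j,q)$, extract from $A_i$ a weight $h_{ij}(v)$ of paths ending at $v$, for every $v$ numbered $q$. Extract from $B_j$ the same weights of paths starting at these vertices. Superimpose the two extracted strips. The first is sorted by end time and the second by start time, so each point receives two paths that meet at the same vertex.

The joined paths form a strip. At time $t$, the points whose junction is earlier than $t$ form an initial interval, which shows fields of the second strip. The other points show fields of the first. We thus obtain at most $kN^2$ strips with at most $2N$ fields, and at most $2N$ leftover $N$-strips. ∎

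**Lemma 2 (insertion).** *Select some layers, regard them as consecutive, and take an $N$-strip on them. For each of its arcs $(u,v)$, let an $N'$-strip of value $1$ be given, made of paths from $u$ to $v$ in the original graph. Replacing each arc by the corresponding multiple of this flow gives a $(2N+k^2N')$-strip.*

Proof: Map the points using $(u,v)$ increasingly and proportionally onto the given strip, and let each point follow the path of its image. Start and end times are unchanged. Between two consecutive selected layers, each boundary is either a boundary in one of these two layers or comes from one of at most $k^2$ inserted strips. ∎

## 5. The horizon-independent bound

We prove Theorem 2 by induction on $k$. For $k=0$ there is only the zero flow, and we set $N(0)=1$. Assume now that $k\ge1$ and that all flows of width $k-1$ are $M$-simple.

A number is called *small* if it is bounded by a polynomial in $k$ and $M$ with absolute degree and coefficients. A flow is called *simple* if it is $N$-simple for a small $N$. When a construction is carried out in many time windows, the same polynomial serves for all of them. We show that all flows of width $k$ are simple. This gives $N(k)\le(2kN(k-1))^{O(1)}$, and hence the stated bound.

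### 5.1. Removing one vertex per layer

Let $Z$ contain one vertex $z_t$ of each layer. A path is *$Z$-free* if it has no vertex in $Z$, except possibly its first and last.

**Lemma 3.** *A flow made of $Z$-free paths is $M'$-simple, where $M'=4M+2$. If all these paths start and end in $Z$ and have at least one arc, the paths of the strips can be chosen with the same property.*

Proof: The paths contained in $Z$ are single vertices or single arcs, and each of these two kinds forms a $1$-strip. Divide the other paths into four classes, according to whether their first and last vertices lie in $Z$. In each class, delete these vertices of $Z$ and apply the induction hypothesis.

Then extend every path of the resulting strips to $Z$ on the same sides. This restores the flow of the class, because start and end masses do not depend on the decomposition. Start and end times are shifted uniformly, and each strip gains at most two fields at any time. ∎

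### 5.2. Absorbing a flow into a strip

Cut a nonzero full $N$-strip into $N$ intervals of equal length, called *lanes*. At time $t$ there are at most $N-1$ boundaries, so some lane $\rho(t)$ lies within one field. Let $z_t$ be the vertex of this field and let $Z=\{z_t\}$. We call $t$ a *stop* of lane $\rho(t)$. At a stop, the points of the lane are interchangeable.

**Lemma 4.** *Let $a<b$, let $y$ be a nonzero full $N$-strip on $[a,b]$, and let $x'$ be a flow on $[a,b]$ rooted at time $a$ with $|x'|\le D|y|$. If $N$ and $D$ are small, then $y+x'$ is simple.*

Proof: Scale so that $|y|=1$, and take the lanes of $y$ and the set $Z$. Fix a decomposition of $x'$. Its paths that avoid $Z$ form a simple flow, so we may assume that there are none.

(i) *Pieces.* Cut every path of $x'$ at each visit to $Z$. A path with $j$ visits gives $j+1$ pieces, all $Z$-free, of which the first and last may be single vertices. The piece preceding a visit at time $t$ has *destination* $\rho(t)$, and the piece following it has *origin* $\rho(t)$. First pieces have origin $*$ and last pieces have destination $*$.

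Apply Lemma 3 separately to each origin-destination pair. This gives at most $Q=(N+1)^2M'$ labelled $M'$-strips. Their paths with origin $*$ start at time $a$. Their paths with a lane as origin (destination) start (end) in $Z$, at a stop of that lane. Since start and end masses are preserved, for every $t$ we have

$$
\text{weight ending at } t\text{ with destination }\rho(t)
=\text{weight starting at } t\text{ with origin }\rho(t).\tag{1}
$$

(ii) *Cells.* Let $\beta=1/(2QN)$. Cut each strip from the left into *batches* of weight $\beta$, the last one being possibly lighter. A batch *opens* at its earliest start time and *closes* at its latest end time.

The land will consist of intervals called *cells*. Initially each lane owns $2Q$ idle cells of length $\beta$. Each batch with origin $*$ is laid on an additional cell of its own length. For $t=a,\dots,b$, perform two operations in this order:

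1. Each batch of weight $\beta$ that closes at $t$, and whose destination is a lane, gives its cell to that lane as an idle cell.
2. Each batch that opens at $t$, and whose origin is a lane, takes an idle cell of that lane and is laid on it from the left.

By Lemma 3, a batch whose origin and destination are both lanes closes strictly after it opens. It therefore has a cell when it closes.

We check that idle cells never run out. If a strip with origin $\rho$ has a weight $\mu$ of paths starting by time $t$, it has requested $\lceil\mu/\beta\rceil$ cells. If a strip with destination $\rho$ has a weight $\mu$ of paths ending by time $t$, it has given $\lfloor\mu/\beta\rfloor$ cells. Both counts use the monotonicity of strips. By (1), the two kinds of weights have the same sum. Hence requests exceed gifts by at most $2Q$.

(iii) *Paths.* Each point of a cell follows, in turn, the paths laid on it. These are in chronological order, as a cell is reused only once its batch has closed. A point ends after a path with destination $*$. At all other times it *waits* in a lane: initially the lane owning its cell, and later the destination of its last path. Its next path, if any, has that lane as origin.

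Let $U_\rho(t)$ be the set of points waiting in lane $\rho$ from time $t$ to time $t+1$. This set changes only at stops of $\rho$, and by (1) its length is always $1/N$. The stops of $\rho$ divide $[a,b]$ into time intervals on which $U_\rho$ is constant. Fix an order of the cells. On each such time interval, map $U_\rho$ onto lane $\rho$ by the increasing length-preserving bijection, and let each point follow the path of $y$ at its image.

At a stop $t$ the whole lane is at $z_t$, so all these portions fit together into paths. They have the start masses and arc loads of $y+x'$, and therefore decompose this flow.

(iv) *Count.* Each cell is a strip. Indeed, all its paths start at time $a$. They all end at time $b$ unless its last batch has destination $*$. In that case end times are nondecreasing along the batch, and equal to $b$ on the rest of the cell.

Fix a time $t$. A cell that has received no batch waits in one lane and has at most $N$ fields. Otherwise, its latest batch divides it into three intervals, possibly empty:

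- the points whose path ended before $t$;
- the points whose path is present at $t$;
- the points whose path starts later, or which received none.

The second interval has at most $M'$ fields. Each of the other two has ended or waits in a single lane, into which it is mapped increasingly. So every cell is an $(M'+2N)$-strip. There are at most $2QN+D/\beta+Q$ cells, which is a small number. ∎

### 5.3. Full flows

**Lemma 5.** *Every full flow of width $k$ is simple, and is thus an $N$-strip for a small $N$.*

Proof: Let $x$ be full on $[0,T]$. We may assume $T\ge1$ and $|x|=1$. By Lemma 4, it suffices to find a full strip $y\le x$ for which both the number of fields and $1/|y|$ are small.

(i) *Windows.* For $a<b$, call $[a,b]$ *narrow* if some full flow on $[a,b]$ of value $1/(2k)$ is at most $x[a,b]$ and misses a vertex in every layer. Such a flow is an $M^2$-strip, so $x[a,b]$ is then simple by Lemma 4.

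Set $t_0=0$. Given $t_i<T$, let $t_{i+1}$ be the first $t>t_i$ for which $[t_i,t]$ is not narrow, or $T$ if there is none. The window $[t_i,t_{i+1}]$ is either a single step, or a narrow interval followed by a single step. A full flow on one step is a $k^2$-strip. By Lemma 1, each flow $x_i=x[t_i,t_{i+1}]$ is therefore an $N_1$-strip, with $N_1$ small. Choose $v_i\in V_{t_i}$ with $x(v_i)\ge1/k$.

(ii) *Links.* Suppose that $[t_i,t_{i+1}]$ is not narrow. The paths of the strip $x_i$ that start at $v_i$ form an $N_1$-strip. Take its $N_1$ lanes, each of weight at least $1/(kN_1)$, and the corresponding set $Z$. The paths of $x_i$ avoiding $Z$ have weight less than $1/(2k)$. So we can select a weight $1/(2k)$ of paths that meet $Z$ and end at $v_{i+1}$. Their parts from the last visit to $Z$ onwards form a flow $g\le x_i$, which is simple by Lemma 3. Let $h_t$ be its start mass at $z_t$.

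We now bring these masses from $v_i$. For each lane, form an interval from consecutive subintervals of lengths $h_t$, where $t$ runs in increasing order through the stops of the lane. The points of the subinterval indexed by $t$ will travel from $v_i$ to $z_t$. The stops divide the window into time intervals. On each of them, the points still travelling form an interval of length at most $1/(2k)$. Map it increasingly and affinely onto the lane, and let its points follow their images. This gives an $N_1$-strip whose arc loads are at most $N_1$ times those of the lane.

Join the sum of these strips to $g$ by Lemma 1. We obtain a simple full flow from $v_i$ to $v_{i+1}$, of value $1/(2k)$, which is at most $(N_1+1)x_i$. Dividing by $N_1+1$ gives a strip $y_i\le x_i$ from $v_i$ to $v_{i+1}$, with a small number of fields and with value
$$\delta=\frac1{2k(N_1+1)}.$$

(iii) *Concatenation.* Only the last window can be narrow. If it is, let $y_i$ consist of a weight $\delta$ of the paths of the strip $x_i$ starting at $v_i$. Lay all the $y_i$ on $[0,\delta)$. Consecutive ones agree at their common time, when the whole interval is at one vertex. They form the required strip $y$. ∎

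### 5.4. Rooted flows

The weight present in a rooted flow may decrease through arbitrarily many orders of magnitude, so Lemma 4 does not apply directly.

**Lemma 6.** *Every rooted flow of width $k$ is simple.*

Proof: Let $x\neq0$ be rooted at time $0$, and let $T$ be the last time with positive load. We may assume $T\ge1$. Fix a decomposition of $x$. For a set $S$ of its paths, write $|S|$ for its weight and $x_S$ for its flow. Put $\Gamma=2k^2$.

(i) *Windows.* We choose $Z$ backwards in time. Let $S(t)$ be the set of paths containing one of $z_t,\dots,z_T$. All of them are present at time $t$. Set $t_0=T$ and let $z_T$ be any vertex of $V_T$ with positive load.

Given $t_i>0$, put $S_i=S(t_i)$ and $\nu_i=|S_i|$. Choose $v_i\in V_{t_i}$ such that the set $H_i$ of paths of $S_i$ through $v_i$ has weight at least $\nu_i/k$. For $t=t_i-1,t_i-2,\dots$, choose a vertex $z_t\in V_t$ carrying a weight at least $\nu_i/k^2$ of $H_i$. Stop as soon as $|S(t)|\ge\Gamma\nu_i$ or $t=0$, and call this time $t_{i+1}$.

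The process ends with $t_n=0$, and we put $S_n=S(0)$ and $v_n=z_0$. Write $W_i=[t_{i+1},t_i]$ for $0\le i<n$. By construction, $\nu_{i+1}\ge\Gamma\nu_i$ for $i\le n-2$.

(ii) *Links.* Let $i\le n-2$. Then $|H_{i+1}\setminus S_i|\ge(2k-1)\nu_i$, so we can choose a part $J_i$ of this set with weight $\nu_i/k^2$. Each path of $J_i$ contains some $z_t$ with $t_{i+1}\le t<t_i$. Follow it from $v_{i+1}$ to one such vertex. Then continue to $v_i$ along the paths of $H_i$ through that vertex, in proportion to their weights. Each $z_t$ carries a weight at least $|J_i|$ of $H_i$, so no path of $H_i$ is used beyond its weight in total.

For $i=n-1$, put $J_i=\emptyset$ and use instead a weight $\nu_i/k^2$ of the paths of $H_i$ through $z_0$. In both cases, let $y_i$ be half of the resulting flow on $W_i$. It is a full flow from $v_{i+1}$ to $v_i$. Since $J_i$ and $H_i$ are disjoint,

$$
2y_i\le x_{S_i\cup J_i}[W_i],\qquad |y_i|=\nu_i/\Gamma,\qquad |y_i|\ge\nu_{i-1}\ \text{ if } i\ge1.\tag{2}
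$$

(iii) *Inside a window.* Let $X_i=x_{S_{i+1}}[W_i]$. We claim that $X_i-y_i$ is simple. The set $S'=S(t_{i+1}+1)\cup J_i$ contains $S_i$ and has weight at most $(\Gamma+1)\nu_i$. By (2), the flow $x_{S'}[W_i]-y_i$ is the sum of $y_i$ and the rooted flow $x_{S'}[W_i]-2y_i$. It is simple by Lemma 5 applied to $y_i$, and Lemma 4 with $D=\Gamma(\Gamma+1)$. The paths of $S_{i+1}\setminus S'$ are $Z$-free on $W_i$, so Lemma 3 completes the claim.

From the strips of $X_i-y_i$, extract a weight $x_{S_i}(v)-y_i(v)$ of paths ending at $v$, for each $v\in V_{t_i}$. This is possible because $y_i(v)\le x_{S_i}(v)\le X_i(v)$. Let $Y_i$ be the sum of $y_i$ and the extracted paths, and let $R_i=X_i-Y_i$. Then $R_i$ is simple, and $Y_i$ is full on $W_i$ with value $\nu_i$. For $i\ge1$, the end masses of $Y_i$ are the start masses of $X_{i-1}=Y_{i-1}+R_{i-1}$.

(iv) *Across windows.* For $1\le i<n$, append every path of $Y_{i-1}$ to a path of $Y_i$. This gives a flow $Y$ rooted at time $0$. By the last inequality of (2), we can append all paths of $Y_{i-1}$ that start at $v_i$ to paths of $y_i$.

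Record each path of $Y$ only at the times $t_n,\dots,t_0$. If a recorded path visits $v_i$ and continues, with $0<i<n$, then it came from $v_{i+1}$. By induction it begins with $v_n,\dots,v_i$. Cut each recorded path at the last $v_i$ from which it continues, if there is one. The first parts are initial segments of $(v_n,\dots,v_0)$, and form a $1$-strip when sorted by length. The second parts and the uncut paths are $\{v_n,\dots,v_0\}$-free. By Lemmas 3 and 1, the recorded flow is simple.

The portions of paths represented by one recorded arc form a full flow of width $k$, to which Lemma 5 applies. Applying Lemma 2 to each recorded strip shows that $Y$ is simple.

(v) *Reassembly.* Windows whose indices have the same parity are disjoint, so $R=\sum_iR_i$ is simple. Let $E$ consist, for all $i<n$, of the parts from time $t_i$ onwards of the paths of $S_{i+1}\setminus S_i$ present at $t_i$. These parts avoid $Z$, so $E$ is simple. For the same reason, the paths outside $S_n$ form a simple flow.

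Apply Lemma 1 once to $Y$ and $R$, joining the paths of $R_{i-1}$ to the unused ends of $Y_i$ for all $1\le i<n$. Apply it once more to join the paths of $E$ starting at time $t_i$ to the ends of $R_i$ at that time. The masses agree by (iii). Finally, add the paths outside $S_n$. The result is simple and has the start masses and arc loads of $x$, so it equals $x$. ∎

### 5.5. General flows

Proof of Theorem 2: Among the decompositions of a flow of width $k$, choose one that minimizes the weighted sum of the squared durations of its paths. Call two paths *nested* if their time intervals $[a,b]$ and $[a',b']$ satisfy $a<a'$ and $b'<b$.

Nested paths of this decomposition have no common vertex. Otherwise, exchanging their continuations at that vertex would lower the objective by $2(a'-a)(b-b')$ per unit of weight. Pairwise nested paths are present at a common time, so there are at most $k$ of them. Classify each path by the size of the largest nested family in which it is innermost. This gives at most $k$ classes, none of which contains a nested pair.

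Divide each class greedily into groups. Let $\tau_j$ be the earliest end time of a remaining path, and let group $j$ consist of all remaining paths present at $\tau_j$. Its paths start after $\tau_{j-1}$, if $j>1$. They end by $\tau_{j+1}$, if this time is defined, since a path ending later would be nested with a path of group $j+1$ ending at $\tau_{j+1}$. Hence groups whose indices have the same parity occupy disjoint time intervals.

Cut the paths of group $j$ at time $\tau_j$. The second parts form a rooted flow, and so do the first parts after time is reversed. By Lemmas 6 and 1, the group is simple. Summing over the groups of each parity, and then over the two parities and the $k$ classes, shows that the flow is simple. This completes the induction. ∎

## 6. Limited look-ahead

The construction uses the whole horizon, and for general flows this cannot be replaced by a bounded view of the future. A rule with *look-ahead* $h$ lays out a full flow of value $1$ on $[0,1)$ one time after another. It must assign the vertices at time $t$ knowing $T$ and the flow up to layer $t+h$ only.

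**Proposition 2.** *For every $T\ge h+2$ and every deterministic rule with look-ahead $h$, some full flow of width $5$ forces at least $\lfloor T/(h+2)\rfloor$ fields at time $T$.*

Proof: Use a reserve state, a transit state and three absorbing states. All land starts in reserve. There are $r=\lfloor T/(h+2)\rfloor$ rounds of $h+2$ steps, after which nothing moves. In each round, a mass $1/r$ passes from reserve to transit, stays there for $h$ steps, and then passes to a single absorbing state.

The rule selects the transit land before it sees this absorbing state. Take a point of that land, and choose a state different from those of the nearest absorbed land on its left and on its right. Reading only the absorbed land from left to right, the number of runs of equal states then increases in every round. After $r$ rounds there are at least $r$ fields. ∎

## 7. Conclusion

The land saved by subdivision in [1; 2] does not require the farm to become more and more fragmented over time. With movable boundaries and known demands, the linear relaxation bound of MSCRP is attained with a number of simultaneous fields per plot that depends only on the number of states. With permanent boundaries, $T/2$ parcels may be needed.

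The function $F(k)$ given by our proof is far too large for practical use, and we claim no running time for Theorem 1(i). The logarithmic construction is the one suited to computation. The true dependence on $k$ remains open. For general flows, one step using all $k^2$ arcs already requires more than $k^2/2$ fields in one of its two layers, and we do not know whether a polynomial in $k$ always suffices.

## References

[1] L. Alfandari, A. Plateau, X. Schepler, A branch-and-price-and-cut approach for sustainable crop rotation planning, ESSEC Working Paper 1408 (2014).

[2] L. Alfandari, J.-L. Lemalade, A. Nagih, G. Plateau, A MIP flow model for crop-rotation planning in a context of forest sustainable development, Annals of Operations Research 190 (2011) 149–164.

[3] W. K. Klein Haneveld, A. W. Stegeman, Crop succession requirements in agricultural production planning, European Journal of Operational Research 166 (2005) 406–429.

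[4] N. K. Detlefsen, A. L. Jensen, Modelling optimal crop sequences using network flows, Agricultural Systems 94 (2007) 566–572.

[5] L. M. R. dos Santos, A. M. Costa, M. N. Arenales, R. H. S. Santos, Sustainable vegetable crop supply problem, European Journal of Operational Research 204 (2010) 639–647.

[6] L. M. R. Santos, P. Munari, A. M. Costa, R. H. S. Santos, A branch-price-and-cut method for the vegetable crop rotation scheduling problem with minimal plot sizes, European Journal of Operational Research 245 (2015) 581–590.

[7] M. Cáceres, M. Cairo, A. Grigorjew, S. Khan, B. Mumey, R. Rizzi, A. I. Tomescu, L. Williams, Width helps and hinders splitting flows, arXiv:2207.02136 (2022).

[8] A. Grigorjew, W. Jiamjitrak, B. Mumey, A. I. Tomescu, Parameterised approximation and complexity of minimum flow decompositions, arXiv:2409.20278 (2024).

[9] B. Chazelle, E. Welzl, Quasi-optimal range searching in spaces of finite VC-dimension, Discrete & Computational Geometry 4 (1989) 467–489.

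[10] M. A. Bender, A. Conway, M. Farach-Colton, H. Komlós, W. Kuszmaul, N. Wein, Tight bounds for memory allocation with and without request fragmentation, arXiv:2608.28462 (2026).

[11] I. Simon, Factorization forests of finite height, Theoretical Computer Science 72 (1990) 65–94.

[12] M. Bojańczyk, M. Pilipczuk, Definability equals recognizability for graphs of bounded treewidth, Proceedings of LICS (2016) 407–416.

[13] R. K. Ahuja, T. L. Magnanti, J. B. Orlin, Network Flows: Theory, Algorithms, and Applications, Prentice Hall, 1993.
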